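\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\title{Optimal Dividend Barriers in the Brownian Risk Model with an Independent Exponential CIR Discounting Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The surplus of an insurance company is a Brownian motion with drift $\mu>0$ and volatility $\sigma>0$. Dividends are paid until ruin and are discounted by $e^{-r_t}$, where ${\rm d}r_t=(ar_t+b)\md t+\delta\sqrt{r_t}\md W_t$ is an independent CIR process with $a,b,\delta>0$. Eisenberg and Mishura solved the problem for a deterministic surplus and for $\delta^2=2a$, and conjectured that a non-constant barrier is optimal in the remaining cases.

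We prove this conjecture. The optimal strategy is unique and is given by a continuous barrier, which is strictly decreasing if $\delta^2<2a$. If $\delta^2>2a$, the barrier increases strictly and becomes infinite exactly at the threshold of the deterministic problem. We show that it explodes logarithmically and identify the rate. As $\sigma\to0$ the deterministic solution is recovered, and for positive initial capital we find the leading term of the loss caused by the noise.

\medskip\noindent
{\bf Key words:} dividends, Cox--Ingersoll--Ross process, Brownian risk model, Hamilton--Jacobi--Bellman equation, optimal stopping, free boundary.

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 60G40.
\end{abstract}

\section{Introduction}
\subsection{General Introduction}
A company that postpones a dividend is better protected against ruin, but its shareholders have to wait. If the surplus is a Brownian motion with drift and the discounting rate is constant, the best compromise is to pay out everything above a fixed level, see Shreve et al.\ \cite{slg} and Asmussen and Taksar \cite{at}. A constant barrier remains optimal for an exponential L\'evy discounting factor, see Eisenberg and Kr\"uhner \cite{ek}. For more general random discounting, the state of the economy enters the decision and the problem becomes two-dimensional.

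Eisenberg and Mishura \cite{em} proposed the discounting factor $e^{-r_t}$, where $\{r_t\}$ is the non-mean-reverting Cox--Ingersoll--Ross (CIR) process \eqref{model} below. Their main result \cite[Theorems 2.1 and 2.5]{em} concerns the deterministic income $x+\mu t$. There is a threshold $r^*$, finite if and only if $\delta^2>2a$, such that one should spend everything when $r_t\le r^*$ and nothing otherwise. For a Brownian surplus they treat the case $\delta^2=2a$, which reduces to a constant rate \cite[Proposition 2.11]{em}. For $\delta^2\ne2a$ they conjecture that a non-constant barrier depending on $r_t$ is optimal \cite[Section 2.5]{em}.

The closest later work known to us is by Bandini, De Angelis, Ferrari and Gozzi \cite{bdfg}. Their discounting rate is a non-negative, non-decreasing function of a mean-reverting CIR process satisfying the Feller condition, and they obtain a continuous non-increasing optimal barrier. A change of measure turns $e^{-r_t}$ into discounting at the rate $b+(a-\delta^2/2)r_t$ and changes the drift of $\{r_t\}$ to $b+(a-\delta^2)r_t$. In this way \cite{bdfg} yields an optimal barrier in the window $a<\delta^2\le2\min\{a,b\}$. The case $\delta^2>2a$ of the main theorem of \cite{em} lies outside this setting, because the rate is then decreasing and unbounded from below.

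In the present paper we solve the Brownian problem for all $a,b,\delta,\mu,\sigma>0$. As in \cite{em}, the surplus and the CIR process are independent. We prove the following.
\begin{itemize}
\item The unique optimal strategy pays out the capital above $\beta(r_t)$, for a continuous function $\beta:[0,\infty)\to(0,\infty]$. The value function is a $\mathcal C^2$ solution of the Hamilton--Jacobi--Bellman (HJB) equation in the open quadrant (Theorem \ref{thm:main}).
\item If $\delta^2<2a$, then $\beta$ is strictly decreasing and $\beta(r)\sim\mu/((a-\delta^2/2)r)$ as $r\to\infty$ (Theorem \ref{thm:low}).
\item If $\delta^2>2a$, then $\beta$ is finite and strictly increasing on $[0,r^*)$ and infinite on $[r^*,\infty)$. So the deterministic threshold persists, unchanged, for every $\sigma>0$. Moreover, $\beta(r)+\kappa^{-1}\ln(r^*-r)$ has a finite limit as $r\uparrow r^*$, where $\kappa$ is given by the first zero of a confluent hypergeometric function (Theorem \ref{thm:high}).
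\item As $\sigma\to0$, the barrier and, for $x>0$, the value function converge to their deterministic counterparts. The errors are of order $\sigma^2\ln(1/\sigma^2)$, with explicit leading coefficients (Theorem \ref{thm:small}).
\end{itemize}

As in \cite{bdfg}, we start from the idea of De Angelis and Ekstr\"om \cite{de} that the marginal value of capital solves a stopping problem for a reflected Brownian motion. We turn this into a representation of the value function as a potential. The representation gives the continuity of the barrier and the verification theorem without any smoothness in $r$, so the Feller condition is not needed. The explosion rate comes from a Laplace transform of the free boundary. Transform methods have been used for the related question of how the exercise boundary of an American put approaches its asymptote, see Hedenmalm \cite{hed}.

The next subsection collects auxiliary facts. Section \ref{sec:main} constructs the barrier, proves its optimality, and then treats the two volatility regimes and the deterministic limit. The auxiliary facts are proved in the appendix, Section \ref{app}.

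\subsection{Preliminaries}
Throughout, $a,b,\delta,\mu,\sigma$ are positive constants, $W$ and $B$ are independent standard Brownian motions generating the (augmented) filtration $\{\mathcal F_t\}$, and
\begin{equation}\label{model}
{\rm d}r_t=(ar_t+b)\md t+\delta\sqrt{r_t}\md W_t,\quad r_0=r\ge0,\qquad X_t=x+\mu t+\sigma B_t,\quad x\ge0 .
\end{equation}
For $t>0$, the law of $r_t$ has a density which is positive on $(0,\infty)$. Initial values are shown as subscripts of $\mE$ and $\mP$ where needed. The letter $A$ denotes positive constants that may change from line to line. We put
\[
c:=\frac{\delta^2}2-a,\quad k(r):=b-cr,\quad p:=\frac{2a}{\delta^2},\quad \nu:=\frac{2b}{\delta^2},\quad \lambda:=\frac{2\mu}{\sigma^2},\quad \eta:=\frac{\min\{1,p\}}2,
\]
\[
\cG:=(ar+b)\partial_r+\frac{\delta^2r}2\partial_r^2,\qquad \cL:=\cG+\mu\partial_x+\frac{\sigma^2}2\partial_x^2,\qquad \cP F(r):=\mE_r\int_0^\infty F(r_t)\md t .
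\]
Note that
\begin{equation}\label{exp}
\cG e^{-zr}=-z\Big(b+\Big(a-\frac{z\delta^2}2\Big)r\Big)e^{-zr},\qquad\text{in particular}\quad\cG e^{-r}=-k(r)e^{-r}.
\end{equation}
Hence $\{e^{z(bt-r_t)}\}$ is a supermartingale for $0<z\le p$. Further, let
\[
H:=\inf\{t\ge0:X_t=0\},\quad S_t:=\sup_{s\le t}(-\mu s-\sigma B_s),\quad \ell_t:=(S_t-x)^+,\quad K_t:=X_t+\ell_t .
\]
Thus $K$ is the process $X$ reflected upwards at zero. The first lemma supplies the integrability we need. It also shows that $r_t\to\infty$ a.s.

\begin{Lem}\label{lem:bound}
There is a random variable $\Xi$ with $\mE_r[\Xi]\le Ae^{-\eta r}$ such that $e^{\lambda S_t-\eta r_t}\le\Xi\, e^{-\eta bt/2}$ for all $t\ge0$.
\end{Lem}

The function $\phi(r):=\int_r^\infty y^{-\nu}e^{-py}\md y$ solves $\cG\phi=0$. Therefore the hitting time $T_y:=\inf\{t\ge0:r_t=y\}$ satisfies $\mP_r[T_y<\infty]=\phi(r)/\phi(y)$ for $0<y\le r$. The next lemma restates the threshold of \cite[Lemmas 2.2 and 2.3]{em} in the form used here.

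\begin{Lem}\label{lem:u}
If $c>0$, then $\phi+\phi'$ has a unique zero $r^*$, and $0<r^*<b/c$. If $c\le0$, put $r^*:=\infty$. Define
\[
u(r):=\begin{cases}e^{-r},&r\le r^*,\\ e^{-r^*}\phi(r)/\phi(r^*),&r>r^*,\end{cases}\qquad f(r):=k(r)e^{-r}\one_{[r<r^*]}.
\]
Then $f>0$ on $[0,r^*)$, $u(r)>e^{-r}$ for $r>r^*$, and $u,f\le Ae^{-\eta r}$. The process $u(r_t)+\int_0^tf(r_s)\md s$ is a martingale, and $u=\cP f$.
\end{Lem}

For $q>0$ let $\theta_q$ be the positive root of $\frac{\sigma^2}2\theta^2+\mu\theta=q$. The other root is $\zeta_q=-\lambda-\theta_q$. The classical dividend barrier for the constant rate $q$ is
\begin{equation}\label{rho}
\varrho_q:=\frac{2\ln(1+\lambda/\theta_q)}{\lambda+2\theta_q}.
\end{equation}

\begin{Lem}\label{lem:const}
{\rm(a)} For $q>0$ there is a bounded function $U_q$ with $U_q>1$ on $[0,\varrho_q)$ and $U_q=1$ on $[\varrho_q,\infty)$, such that $e^{\lambda\ell_t-qt}U_q(K_t)$ is a supermartingale and $U_q(x)=\mE_x[e^{\lambda\ell_\tau-q\tau}]$ for $\tau=\inf\{t:K_t\ge\varrho_q\}$.

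{\rm(b)} Let $\bar k:=b$ if $c\ge0$ and $\bar k:=pk$ if $c<0$. Then $\mE_r[e^{-r_t}]\ge e^{-r-\bar k(r)t}$.
\end{Lem}

The following identity connects reflection and absorption. It is a fixed-time form of the connection found in \cite{de}.

\begin{Lem}\label{lem:link}
For $t>0$ and $y\in[0,\infty]$,
\[
\int_0^x\mE_z\big[e^{\lambda\ell_t}\one_{[K_t\ge y]}\big]\md z=\mE_x\big[(X_t-y)^+\one_{[t<H]}\big].
\]
\end{Lem}

Finally, let $\Psi(\alpha,\nu,z)$ be Tricomi's confluent hypergeometric function \cite[Chapter 13]{nist}, and put
\[
\psi_q(r):=e^{-pr}\,\Psi(\nu-q/a,\nu,pr),\qquad q\in\mathbb C,\ r>0 .
\]

\begin{Lem}\label{lem:psi}
The function $\psi_q$ is entire in $q$, solves $\cG\psi_q=-q\psi_q$, and is positive for real $q\le a\nu$. For $r$ bounded away from zero, $\psi_q$ and its first two $r$-derivatives are bounded by $e^{-pr}$ times a polynomial, locally uniformly in $q$.

If $c>0$, all zeros of $\Lambda(q):=\psi_q(r^*)$ are real and simple, and there is a smallest one, $\gamma>a\nu$.
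\end{Lem}

\section{Main Results}\label{sec:main}
Let $C_t$ be the accumulated dividends, $X^C:=X-C$ the controlled surplus, and $\tau^C:=\inf\{t\ge0:X^C_t\le0\}$ the time of ruin. A strategy $C$ is admissible if it is adapted, non-decreasing and right-continuous with $C_{0-}=0$, is constant from $\tau^C$ on, and never pays more than the available capital, so that $X^C_{\tau^C}=0$ on $\{\tau^C<\infty\}$. The return function and the value function are
\[
V^C(r,x):=\mE_{(r,x)}\int_{[0,\tau^C]}e^{-r_t}\md C_t,\qquad V(r,x):=\sup_{C\text{ admissible}}V^C(r,x),
\]
and the HJB equation reads
\begin{equation}\label{hjb}
\max\{\cL V,\;e^{-r}-V_x\}=0,\qquad V(r,0)=0 .
\end{equation}
Following \cite{de,bdfg}, our candidate for $V_x$ is
\begin{equation}\label{U}
U(r,x):=\sup_\tau\mE_{(r,x)}[Y_\tau],\qquad Y_t:=e^{\lambda\ell_t-r_t},\quad Y_\infty:=0,
\end{equation}
where $\tau$ runs through all stopping times. The candidate for the barrier is
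\begin{equation}\label{beta}
\beta(r):=\inf\{x\ge0:U(r,x)=e^{-r}\},\qquad\inf\emptyset:=\infty .
\end{equation}

\subsection{Properties of $U$ and $\beta$}

\begin{Lem}\label{lem:U}
{\rm(a)} $U$ is continuous on $[0,\infty)^2$ and convex in $x$. For $h\ge0$,
\begin{equation}\label{Ubounds}
U(r,x+h)\le U(r,x)\le e^{\lambda h}U(r,x+h),\qquad 0\le U(r,x)-u(r)\le Ae^{-\eta r-\lambda x}.
\end{equation}
In particular, $\cS:=\{U=e^{-r}\}=\{x\ge\beta(r)\}$ is closed, so $\beta$ is lower semicontinuous.

{\rm(b)} $\beta(r)=\infty$ for $r>r^*$. If $x<\beta(r)$ and $h>0$, then $U(r,x)>U(r,x+h)$.

{\rm(c)} $\beta(r)\ge\varrho_{\bar k(r)}>0$. If $c\le0$, then also $\beta\le\varrho_b$.
\end{Lem}

\begin{proof}
(a) Convexity and the first part of \eqref{Ubounds} are inherited from $x\mapsto e^{\lambda(S_\tau-x)^+}$. For $T:=\inf\{t:r_t\le r^*\}$ we have
\begin{equation}\label{Ugeu}
U(r,x)\ge\mE[Y_T]\ge\mE[e^{-r_T}\one_{[T<\infty]}]=u(r).
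\end{equation}
On the other hand, $Y_t\le u(r_t)+e^{-\lambda x}\Xi$, and $u(r_t)$ is a positive supermartingale. This proves \eqref{Ubounds}.

For continuity in $r$, let $r^y\le r^{y'}$ be the solutions started from $y\le y'$ and driven by the same $W$. Then $e^{-at}(r^{y'}_t-r^y_t)$ is a non-negative local martingale. So its supremum tends to zero in probability as $y'-y\to0$. Taking $\Xi$ for the initial value $0$, we obtain
\[
0\le U(y,x)-U(y',x)\le\mE\Big[\Xi\,\sup_{t\ge0}e^{-\eta bt/2}\min\{1,r^{y'}_t-r^y_t\}\Big]\to0
\]
uniformly in $x$.

(b) If $r>r^*$, then $T$ is independent of $B$ and $\mP[0<T<\infty]>0$. So the second inequality in \eqref{Ugeu} is strict, and $U(r,x)>u(r)>e^{-r}$ for all $x$. Since $u=e^{-r}$ on $[0,r^*]$, we conclude that for every $r$ the inequality $x<\beta(r)$ is equivalent to $U(r,x)>u(r)$. The convex function $U(r,\cdot)$ decreases to $u(r)$, so it decreases strictly as long as it exceeds this limit.

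(c) Use the stopping time of Lemma \ref{lem:const}(a) with $q=\bar k(r)$. It is independent of $W$, so Lemma \ref{lem:const}(b) gives $U(r,x)\ge e^{-r}U_q(x)$.

If $c\le0$, then $e^{\lambda\ell_t-bt}U_b(K_t)\cdot e^{bt-r_t}$ is a product of independent positive supermartingales. It is therefore a supermartingale, and it dominates $Y$. Hence $U(r,x)\le e^{-r}U_b(x)$.
\end{proof}

By Lemma \ref{lem:bound}, $Y$ is continuous on $[0,\infty]$ and has an integrable supremum. We use the following standard facts for such rewards, see \cite[Appendix D]{ks} and \cite[Section 2]{ps}. The Snell envelope of $Y$ is the continuous supermartingale $Z_t:=e^{\lambda\ell_t}U(r_t,K_t)$. The first time at which $Z=Y$ is optimal. There is a continuous non-decreasing process $\Gamma$, starting from zero and growing only on $\{Z=Y\}$, such that $Z+\Gamma$ is a martingale.

\begin{Lem}\label{lem:mono}
The functions $r\mapsto e^rU(r,x)$ and $\beta$ are non-decreasing if $c\ge0$ and non-increasing if $c\le0$.
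\end{Lem}

\begin{proof}
We use the additivity of CIR processes \cite{sw}. Let $\tilde W$ be a third independent Brownian motion and
\begin{equation}\label{tilde}
{\rm d}\tilde r_t=a\tilde r_t\md t+\delta\sqrt{\tilde r_t}\md\tilde W_t,\qquad\tilde r_0=h>0 .
\end{equation}
Then $r_t+\tilde r_t$ solves the CIR equation with initial value $r+h$, driven by a Brownian motion of the joint filtration that is independent of $B$. Hence $e^{\lambda\ell_t}U(r_t+\tilde r_t,K_t)$ is a supermartingale in that filtration. The bounded process $e^{-\tilde r_t}$ has drift $c\tilde r_te^{-\tilde r_t}$.

Let $c\ge0$, so that $\mE[e^{-\tilde r_t}]\ge e^{-h}$. The optimal time $\tau$ for $U(r,x)$ and the reward $Y_\tau$ are independent of $\tilde r$. Therefore
\[
U(r+h,x)\ge\mE\big[Y_\tau e^{-\tilde r_\tau}\one_{[\tau<\infty]}\big]\ge e^{-h}U(r,x).
\]
Let $c\le0$. Then $Z_te^{-\tilde r_t}$ is a product of independent positive supermartingales and dominates $e^{\lambda\ell_t-r_t-\tilde r_t}$. Thus $U(r+h,x)\le e^{-h}U(r,x)$. The claims for $\beta$ follow from \eqref{beta}.
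\end{proof}

\begin{Lem}\label{lem:rep}
We have ${\rm d}\Gamma_t=e^{\lambda\ell_t}f(r_t)\one_{[K_t\ge\beta(r_t)]}\md t$, and
\begin{equation}\label{repU}
U(r,x)=\mE_{(r,x)}\int_0^\infty e^{\lambda\ell_t}f(r_t)\one_{[K_t\ge\beta(r_t)]}\md t .
\end{equation}
In particular, the following process, stopped at $H$, is a martingale:
\begin{equation}\label{martU}
U(r_t,X_t)+\int_0^tf(r_s)\one_{[X_s\ge\beta(r_s)]}\md s .
\end{equation}
\end{Lem}

\begin{proof}
We first show that $\Gamma$ is absolutely continuous, by the local time argument of Jacka \cite{jacka}. The continuous semimartingale $D:=Z-Y$ is non-negative, and its finite variation part has the differential
\[
-{\rm d}\Gamma_t-\lambda Y_t\md\ell_t+k(r_t)Y_t\md t .
\]
By Tanaka's formula, $\int\one_{[D=0]}\md D$ is one half of the local time of $D$ at zero, and hence non-decreasing. As $\Gamma$ grows only on $\{D=0\}$, it follows that $0\le{\rm d}\Gamma_t\le\one_{[D_t=0]}k(r_t)Y_t\md t$.

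While $(r_t,K_t)$ is in the interior of $\cS$, the process $D$ vanishes, and $\ell$ is constant because $\beta>0$. At such times ${\rm d}\Gamma_t=k(r_t)Y_t\md t$. Since $\beta$ is monotone, the boundary of $\cS$ is a Lebesgue null set. The pair $(r_t,K_t)$ has a density, so it spends no time on this boundary. Together with $\cS\subset\{r\le r^*\}$ this gives the formula for $\Gamma$.

Finally, $\mE[Z_t]\to0$ by \eqref{Ubounds} and Lemma \ref{lem:bound}, so $U=\mE[\Gamma_\infty]$.
\end{proof}

\begin{Prop}\label{prop:beta}
The function $\beta:[0,\infty)\to(0,\infty]$ is continuous, and $\beta(r)<\infty$ if and only if $r<r^*$. On $[0,r^*)$ it is strictly decreasing if $c<0$, equal to $\varrho_b$ if $c=0$, and strictly increasing if $c>0$.
\end{Prop}

\begin{proof}
\emph{Continuity.} Suppose that $\beta$ is discontinuous at some $y\ge0$. Since $\beta$ is monotone and lower semicontinuous, $x_1:=\beta(y)$ is finite, and there is an $h>0$ with the following property. One of the two intervals $[0,y)$ and $(y,\infty)$, call it $I$, is non-empty, $\beta>x_1+3h$ on $I$, and $\beta\le x_1$ outside $I$.

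Start $(r_t,X_t)$ at $(y,x_1+h)$ and let $\rho$ be the exit time of $X$ from $(x_1,x_1+2h)$. For $t\le\rho$ we have $\one_{[X_t\ge\beta(r_t)]}=\one_{[X_t+h\ge\beta(r_t)]}$. So by \eqref{martU} the non-negative process
\[
N_t:=U(r_t,X_t)-U(r_t,X_t+h),
\]
stopped at $\rho$, is a martingale. It starts from $N_0=0$. By Lemma \ref{lem:U}(b), however, $N_1>0$ on the event $\{\rho>1,\ r_1\in I\}$, which has positive probability. This is a contradiction.

\emph{Finiteness.} Let $x\to\infty$ in \eqref{repU}. By \eqref{Ubounds} and dominated convergence, $u=\cP(f\one_{[\beta<\infty]})$. We also know that $u=\cP f$ and that $f>0$ on $[0,r^*)$. Hence $\beta$ is finite almost everywhere on $[0,r^*)$. It is then finite everywhere on this interval, by monotonicity if $c>0$ and by Lemma \ref{lem:U}(c) if $c\le0$. If $r^*<\infty$, then Lemma \ref{lem:U}(b) and continuity give $\beta=\infty$ on $[r^*,\infty)$.

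\emph{Strict monotonicity.} The case $c=0$ is contained in Lemma \ref{lem:U}(c). Let $c\ne0$ and suppose that $\beta=x_0$ on a bounded open interval $I\subset(0,r^*)$. Choose $r$ and $h>0$ with $r,r+h\in I$, let $\tilde r$ be given by \eqref{tilde}, and start $X$ at $x_0$. Let $\rho>0$ be the minimum of $1$, $H$, and the first time at which $r_t$ or $r_t+\tilde r_t$ leaves $I$. Put
\[
\Delta_t:=U(r_t+\tilde r_t,X_t)-e^{-\tilde r_t}U(r_t,X_t).
\]
Then $\Delta_0=0$, and $c\Delta_t\ge0$ by Lemma \ref{lem:mono}. By \eqref{martU} and the product rule, the drift of $\Delta$ before $\rho$ is
\[
\big(e^{-\tilde r_t}f(r_t)-f(r_t+\tilde r_t)\big)\one_{[X_t\ge x_0]}-c\tilde r_te^{-\tilde r_t}U(r_t,X_t).
\]
The bracket equals $c\tilde r_te^{-\tilde r_t-r_t}$, and $U(r_t,X_t)=e^{-r_t}$ when $X_t\ge x_0$. Therefore
\[
0\le c\,\mE[\Delta_\rho]=-c^2\,\mE\int_0^\rho\tilde r_te^{-\tilde r_t}U(r_t,X_t)\one_{[X_t<x_0]}\md t .
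\]
The right-hand side is negative, because $X$ spends positive time below $x_0$ in every initial time interval. This is a contradiction.
\end{proof}

\subsection{The optimal strategy and verification theorem}

\begin{Thm}\label{thm:main}
Let $a,b,\delta,\mu,\sigma>0$, let $W$ and $B$ be independent, and let $\beta$ be the barrier \eqref{beta}. For all $r,x\ge0$, the strategy
\[
C^*_t:=\sup_{0\le s\le t}\big(X_s-\beta(r_s)\big)^+,\quad\text{stopped at ruin},
\]
is optimal, and every optimal strategy coincides with it a.s. The value function is
\begin{equation}\label{repV}
V(r,x)=\int_0^xU(r,y)\md y=\mE_{(r,x)}\int_0^Hf(r_t)\big(X_t-\beta(r_t)\big)^+\md t .
\end{equation}
It is continuous on $[0,\infty)^2$, and on $(0,\infty)^2$ it is a $\mathcal C^2$ solution of \eqref{hjb}.
\end{Thm}

\begin{proof}
Put $v(r,x):=\int_0^xU(r,y)\md y$ and $\Phi(r,x):=f(r)(x-\beta(r))^+$. By Proposition \ref{prop:beta}, $\Phi$ is continuous, and $\Phi(r,x)>0$ if and only if $x>\beta(r)$. Integrate \eqref{repU} in $x$, condition on $r_t$ and apply Lemma \ref{lem:link}. This gives $v=\mE\int_0^H\Phi(r_t,X_t)\md t$. By the Markov property,
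\begin{equation}\label{martv}
v(r_t,X_t)+\int_0^t\Phi(r_s,X_s)\md s,\quad\text{stopped at $H$, is a martingale.}
\end{equation}

\emph{Step 1: the return of an arbitrary strategy.} Let $C$ be admissible and $\tau:=\tau^C$. Let $t(y):=\inf\{t:C_t\ge y\}$, so that $V^C=\mE\int_0^{C_\infty}e^{-r_{t(y)}}\md y$. We claim that
\begin{equation}\label{regret}
v-V^C=\mE\int_0^\tau\Phi(r_t,X^C_t)\md t+\mE\int_0^{C_\infty}\Big(U\big(r_{t(y)},X_{t(y)}-y\big)-e^{-r_{t(y)}}\Big)\md y .
\end{equation}
Fix $T<\infty$ and $n\in\mathbb N$. Put $s_j:=(jT/n)\wedge\tau$ for $0\le j\le n$, and $C_{s_{-1}}:=0$. On $[s_j,s_{j+1})$ we have $X_t-C_{s_j}\ge X^C_t>0$. So the strong Markov property and \eqref{martv} yield
\[
\mE\big[v(r_{s_j},X^C_{s_j})\big]=\mE\Big[v(r_{s_{j+1}},X_{s_{j+1}}-C_{s_j})+\int_{s_j}^{s_{j+1}}\Phi(r_t,X_t-C_{s_j})\md t\Big].
\]
Summing over $j$ and using $v_x=U$, we get
\begin{align*}
v(r,x)=\mE\big[v(r_{T\wedge\tau},X^C_{T\wedge\tau})\big]&+\mE\sum_{j=0}^{n-1}\int_{s_j}^{s_{j+1}}\Phi(r_t,X_t-C_{s_j})\md t\\
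&+\mE\sum_{j=0}^n\int_{C_{s_{j-1}}}^{C_{s_j}}U(r_{s_j},X_{s_j}-y)\md y .
\end{align*}
For $y\in(C_{s_{j-1}},C_{s_j}]$ we have $0\le s_j-t(y)\le T/n$. The function $U$ is bounded and continuous, $\Phi\le Ax$, $C_T\le\sup_{t\le T}X_t$, and $C$ has at most countably many jumps. By dominated convergence, the last two expectations tend to
\[
\mE\int_0^{T\wedge\tau}\Phi(r_t,X_t^C)\md t\qquad\text{and}\qquad\mE\int_0^{C_T}U\big(r_{t(y)},X_{t(y)}-y\big)\md y
\]
as $n\to\infty$. Since $v(\cdot,0)=0$, the first expectation lies between $0$ and $A\,\mE|X_T|\,\mE[e^{-\eta r_T}]$, which tends to zero as $T\to\infty$. Monotone convergence now proves \eqref{regret}.

\emph{Step 2: optimality.} Both terms on the right of \eqref{regret} are non-negative, so $V\le v$. The process $(X_s-\beta(r_s))^+$ is continuous and starts at a value not exceeding $x$. Thus $C^*$ is admissible. By construction, $X^{C^*}_t\le\beta(r_t)$ up to ruin, and $X_{t(y)}-y\ge\beta(r_{t(y)})$ for $0<y<C^*_\infty$. So both terms vanish for $C^*$, and $V=V^{C^*}=v$.

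\emph{Step 3: uniqueness.} If $C$ is optimal, both terms in \eqref{regret} vanish. The first one and right-continuity give $X^C_t\le\beta(r_t)$ for all $t\le\tau^C$. Hence $C_t\ge\sup_{s\le t}(X_s-\beta(r_s))^+$ for these $t$. The second one gives $y\le X_{t(y)}-\beta(r_{t(y)})$ for almost all $y\in(0,C_t)$, and here $t(y)\le t$. This yields the reverse inequality, so $C=C^*$.

\emph{Step 4: regularity.} Take a disc whose closure lies in $(0,\infty)^2$, and $2<n<\infty$. On this disc $\cL$ is uniformly elliptic with smooth coefficients. By \cite[Corollary 9.18]{gt}, the equation $\cL F=-f\one_{\cS}$ with boundary values $U$ has a solution in $W^{2,n}_{\rm loc}$ which is continuous up to the boundary. It\^o's formula for Sobolev functions \cite[Section 2.10]{kry} and \eqref{martU} show that $F=U$. The same argument applies to $v$, using \eqref{martv}. Thus
\begin{equation}\label{pde}
U,v\in W^{2,n}_{\rm loc}\big((0,\infty)^2\big)\subset\mathcal C^1,\qquad\cL U=-f\one_{\cS},\qquad\cL v=-\Phi\quad\text{a.e.}
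\end{equation}
The derivatives $v_{xx}=U_x$ and $v_{rx}=U_r$ are continuous. The equation $\cL v=-\Phi$ then shows that $v_{rr}$ is continuous as well, so $v\in\mathcal C^2$. Finally, $\cL v\le0$ with equality for $x\le\beta(r)$, and $v_x\ge e^{-r}$ with equality for $x\ge\beta(r)$. This is \eqref{hjb}.
\end{proof}

Theorem \ref{thm:main} and Proposition \ref{prop:beta} prove the conjecture of \cite{em}. Formula \eqref{repV} also gives an identity for averages of the barrier, which we will use twice. We set $f\beta:=0$ on $[r^*,\infty)$.

\begin{Lem}\label{lem:avg}
For all $r\ge0$,
\[
J(r):=\int_0^\infty\big(U(r,y)-u(r)\big)\md y=\mu\,\cP u(r)-\cP(f\beta)(r).
\]
\end{Lem}

\begin{proof}
In \eqref{repV} write $(X_t-\beta)^+=X_t-X_t\wedge\beta$. Using $\mE[X_t\one_{[t<H]}]=x+\mu\mE[t\wedge H]$, independence and $u=\cP f$, we get
\[
V(r,x)-xu(r)=\mu\int_0^\infty\mE[f(r_t)]\,\mE[t\wedge H]\md t-\mE\int_0^Hf(r_t)\big(X_t\wedge\beta(r_t)\big)\md t .
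\]
Let $x\uparrow\infty$ and apply monotone convergence to each term. It remains to note that $\int_0^\infty t\,\mE[f(r_t)]\md t=\cP\cP f=\cP u<\infty$.
\end{proof}

\subsection{The case $\frac{\delta^2}2<a$}

\begin{Thm}\label{thm:low}
In the setting of Theorem \ref{thm:main}, let $\delta^2<2a$. Then $\beta$ is continuous and strictly decreasing, $\varrho_{pk(r)}\le\beta(r)\le\varrho_b$, and
\[
\beta(r)=\frac{\mu}{b+(a-\delta^2/2)r}+O\Big(\frac{\ln r}{r^2}\Big),\qquad r\to\infty .
\]
Under $C^*$, ruin occurs a.s.
\end{Thm}

\begin{proof}
The first assertions are in Lemma \ref{lem:U} and Proposition \ref{prop:beta}. The controlled surplus never exceeds $\varrho_b$, while a.s.\ $X_{n+1}-X_n<-\varrho_b$ for some $n\in\mathbb N$. So ruin is certain.

In the present case $u=e^{-r}$ and $f=ke^{-r}$. Hence $\pi_r(F):=e^r\cP(fF)(r)$ defines a probability measure $\pi_r$ on $[0,\infty)$, and Lemma \ref{lem:avg} reads
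\begin{equation}\label{pi}
\pi_r(\beta)=\pi_r(\mu/k)-e^rJ(r),\qquad\text{where}\quad 0\le e^rJ(r)\le\beta(r)\big(e^{\lambda\beta(r)}-1\big)
\end{equation}
by \eqref{Ubounds}. We show that $\pi_r$ is concentrated near $r$. For fixed $z\in(0,p)$, \eqref{exp} gives $k(y)e^{-zy}\le-A\,\cG e^{-zy}$. It\^o's formula then yields $\cP(ke^{-z\,\cdot})(r)\le Ae^{-zr}$, that is,
\[
\int e^{(1-z)(y-r)}\pi_r({\rm d}y)\le A .
\]
As $p>1$, we may take $z=1\pm s$ for a small $s>0$. So $\int e^{s|y-r|}\pi_r({\rm d}y)\le A$ uniformly in $r$.

The function $1/k$ is bounded, and $|1/k(y)-1/k(r)|\le A|y-r|/r^2$ for $|y-r|\le r/2$. Thus $\pi_r(\mu/k)=\mu/k(r)+O(r^{-2})$. With $h:=2s^{-1}\ln r$, the set $\{|y-r|>h\}$ has $\pi_r$-measure $O(r^{-2})$. Since $\beta$ is bounded and decreasing,
\[
\beta(r+h)-O(r^{-2})\le\pi_r(\beta)\le\beta(r-h)+O(r^{-2}).
\]
Note that $1/k(r\pm h)=1/k(r)+O(r^{-2}\ln r)$. The left inequality and \eqref{pi} therefore give $\beta(r)\le\mu/k(r)+O(r^{-2}\ln r)$. In particular $e^rJ(r)=O(r^{-2})$. The right inequality and \eqref{pi} now give the matching lower bound.
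\end{proof}

\subsection{The case $a<\frac{\delta^2}2$}
Now $r^*$ is finite. Recall from Lemma \ref{lem:psi} that $\gamma$ is the smallest solution of
\[
\Psi\Big(\frac{2b}{\delta^2}-\frac\gamma a,\;\frac{2b}{\delta^2},\;\frac{2ar^*}{\delta^2}\Big)=0 .
\]
Both $r^*$ and $\gamma$ depend only on $a$, $b$ and $\delta$.

\begin{Thm}\label{thm:high}
In the setting of Theorem \ref{thm:main}, let $\delta^2>2a$. Then $\beta$ is finite, continuous and strictly increasing on $[0,r^*)$, with $\beta(0)\ge\varrho_b$, and $\beta=\infty$ on $[r^*,\infty)$. There is a constant $A_*\in(0,\infty)$ such that, as $r\uparrow r^*$,
\begin{equation}\label{blow}
\beta(r)=\frac1\kappa\ln\frac{A_*}{r^*-r}+o(1),\qquad\kappa:=\frac{\mu+\sqrt{\mu^2+2\sigma^2\gamma}}{\sigma^2}.
\end{equation}
Under $C^*$, dividend payments end after an a.s.\ finite time, and for $x>0$ the company survives forever with positive probability.
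\end{Thm}

\begin{proof}
The first assertions are again in Lemma \ref{lem:U} and Proposition \ref{prop:beta}. Payments end because $r_t\to\infty$. The strategy $C^*$ pays no more than the strategy with constant barrier $\varrho_b$, whose ruin time is independent of $W$. So for $x>0$ the event $\{\tau^{C^*}>1,\ r_1>r^*\}$ has positive probability. From there, with positive probability $\{r_t\}$ never returns to $r^*$ and the surplus, now uncontrolled, never reaches zero.

To prove \eqref{blow}, fix $x_0>\beta(0)$. For $x\ge x_0$ put $\eps(x):=r^*-\beta^{-1}(x)$, a positive function decreasing to zero. We must show that $e^{\kappa x}\eps(x)\to A_*$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,x_0]$ and to $1$ on $[x_0+1,\infty)$. Define
\[
\hat\eps(s):=\int_{x_0}^\infty\chi(x)e^{sx}\eps(x)\md x,\qquad s_0:=\sup\{s\in\mathbb R:\hat\eps(s)<\infty\},\qquad Q(s):=\frac{\sigma^2}2s^2-\mu s .
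\]
Note that $Q<0$ on $(0,\lambda)$, that $Q$ increases on $[\lambda,\infty)$, and that $Q(\kappa)=\gamma$.

\medskip
\emph{Step 1: $s_0\le\kappa$.} Fix $y_1>r^*$ with $\psi_\gamma(y_1)\ne0$. Let $T\in(0,\infty]$ be independent of $B$ and distributed as $T_{r^*}$ under $\mP_{y_1}$. For large $x$ write $\eps=\eps(x)$, $r=r^*-\eps$ and $y=r^*-2\eps$. Then $(r,x)\in\cS$. Stopping at $T_y$ in \eqref{U} gives
\[
e^{-r}\ge e^{-y}\frac{\phi(r)}{\phi(y)}+e^{-y}(e^\lambda-1)\,\mP_r\big[T_y<\infty,\ S_{T_y}>x+1\big].
\]
The derivative of $e^{-r}/\phi(r)$ vanishes at $r^*$. Therefore $e^{-r}-e^{-y}\phi(r)/\phi(y)\le A\eps^2$, and the probability above is $O(\eps^2)$.

For a lower bound on this probability, consider the paths that reach $y_1$ before $y$, then return to $r^*$, and then reach $y$. The first stage has probability $(\phi(y)-\phi(r))/(\phi(y)-\phi(y_1))\ge\eps/A$. The duration of the second has the law of $T$. The third has probability $\phi(r^*)/\phi(y)\ge1/2$. As $S$ is non-decreasing and independent of $W$, the strong Markov property bounds the probability from below by $(\eps/A)\,\mP[T<\infty,\ S_T>x+1]$. Thus, for large $x$,
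\[
\mP[T<\infty,\ S_T>x+1]\le A\,\eps(x).
\]

Suppose that there is an $s\in(\kappa,s_0)$. Then $\mE[e^{sS_T}\one_{[T<\infty]}]<\infty$. Since $\mE[e^{sS_t}]\ge e^{Q(s)t}$, the function $\Theta(q):=\mE[e^{qT}\one_{[T<\infty]}]$ is analytic on $\{\re q<Q(s)\}$, and this half-plane contains $\gamma$. For $q<0$, optional stopping of the bounded martingale $e^{q(t\wedge T_{r^*})}\psi_q(r_{t\wedge T_{r^*}})$ gives $\psi_q(y_1)=\Theta(q)\Lambda(q)$. By analytic continuation this also holds at $q=\gamma$. So $\psi_\gamma(y_1)=0$, a contradiction.

\medskip
\emph{Step 2: an identity for the boundary.} Put $w:=U-u$ and $\underline r:=\beta^{-1}(x_0)>0$. By \eqref{pde} and \eqref{Ubounds},
\[
\cL w=f\one_{[x<\beta(r)]}\ \text{ a.e.},\qquad0\le w\le Ae^{-\eta r-\lambda x},\qquad w=0\ \text{ on }\{r\le\underline r,\ x\ge x_0\}.
\]
With the speed density $m(r):=r^{\nu-1}e^{pr}$ we have $m\,\cG F=\frac{\delta^2}2(rmF')'$. Hence the formal adjoint of $\cL$ maps the test function $\chi(x)e^{sx}\psi_{Q(s)}(r)m(r)$ to $\omega_s(x)\psi_{Q(s)}(r)m(r)$, where
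\[
\omega_s:=\Big(\frac{\sigma^2}2\partial_x^2-\mu\partial_x-Q(s)\Big)\big(\chi e^{sx}\big)
\]
vanishes outside $[x_0,x_0+1]$. For $s\in(0,\lambda)$, integration by parts gives
\begin{equation}\label{green}
\int_{x_0}^\infty\chi(x)e^{sx}\int_{r^*-\eps(x)}^{r^*}f\psi_{Q(s)}m\md r\md x=\int_{x_0}^{x_0+1}\!\!\int_{\underline r}^\infty w\,\omega_s\,\psi_{Q(s)}m\md r\md x=:\mathcal E(s).
\end{equation}
To justify this, multiply the test function by $j(r-n)j(x-n)$, where $j$ is smooth and non-increasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. There is no contribution from $r=0$, because $w$ vanishes near this line for $x\ge x_0$. By Lemma \ref{lem:psi}, the terms containing derivatives of $j$ are bounded by the integral of $A(1+r)^Ne^{-\eta r-(\lambda-s)x}$ over $\{\max\{r,x\}\ge n\}$, for some $N$. They vanish as $n\to\infty$. On the left-hand side we use monotone convergence, since $\psi_{Q(s)}>0$.

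By Lemma \ref{lem:psi} and the bound on $w$, the function $\mathcal E$ is entire. For $s\in(0,\lambda)$, the function $f\psi_{Q(s)}m$ is bounded away from zero on $[\underline r,r^*)$, because $k(r^*)>0$. So \eqref{green} also shows that $s_0\ge\lambda$.

\medskip
\emph{Step 3: the singularities of $\hat\eps$.} Put $d:=k(r^*)e^{-r^*}m(r^*)>0$. For $0\le\eps\le r^*-\underline r$,
\[
\int_{r^*-\eps}^{r^*}f\psi_qm\md r=d\,\Lambda(q)\,\eps+R(q,\eps),
\]
where $R$ is entire in $q$ and $|R(q,\eps)|\le A\eps^2$ locally uniformly in $q$. Since $\eps$ is monotone, $\eps(x)=O(e^{-sx})$ for every $s<s_0$. Consequently, the right-hand side of
\[
d\,\Lambda(Q(s))\,\hat\eps(s)=\mathcal E(s)-\int_{x_0}^\infty\chi(x)e^{sx}R\big(Q(s),\eps(x)\big)\md x
\]
is analytic on $\{\re s<2s_0\}$. The equation holds on $(0,\lambda)$ by \eqref{green}. It therefore extends $\hat\eps$ meromorphically to this half-plane, with poles only at zeros of $\Lambda\circ Q$.

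By Landau's theorem \cite[Chapter II]{wid}, a finite abscissa of convergence of the Laplace transform of a non-negative function is a singular point of the transform. So $\Lambda(Q(s_0))=0$. As $\lambda\le s_0\le\kappa$ and $\gamma$ is the smallest zero of $\Lambda$, we get $s_0=\kappa$. The zero is simple and $Q'(\kappa)>0$, so the pole is simple: $\hat\eps(s)\sim A_*/(\kappa-s)$ with $A_*>0$.

At every other point $s$ of the line $\re s=\kappa$ we have $\im Q(s)=(\sigma^2\kappa-\mu)\im s\ne0$. Since $\Lambda$ has only real zeros, $\hat\eps$ is analytic at these points.

\medskip
\emph{Step 4: inversion.} We use the Wiener--Ikehara theorem \cite[Chapter V]{wid}. Let $F\ge0$ be non-decreasing, and let $\int_0^\infty e^{-zx}\md F(x)$ converge for $\re z>1$. If this transform minus $A_*/(z-1)$ extends continuously to $\re z\ge1$, then $e^{-x}F(x)\to A_*$.

By Step 3 the theorem applies to $F(x):=\int_{x_0}^{x\vee x_0}\chi(y)e^{(\kappa+1)y}\eps(y)\md y$, whose transform is $\hat\eps(\kappa+1-z)$. For $h>0$ and $x\ge x_0+1$, the monotonicity of $\eps$ gives
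\[
h\,e^{(\kappa+1)x}\eps(x+h)\le F(x+h)-F(x)\le h\,e^{(\kappa+1)(x+h)}\eps(x).
\]
Divide by $he^x$, let $x\to\infty$ and then $h\to0$. We obtain $e^{\kappa x}\eps(x)\to A_*$. With $x=\beta(r)$ this is \eqref{blow}.
\end{proof}

\subsection{The deterministic income as a limit}
We now compare the solution with the one in \cite{em}. Apply the product rule to $u(r_t)X^C_t$ and use Lemma \ref{lem:u}. Since $0\le X^C\le X$ up to ruin and $\mE[u(r_t)]\le Ae^{-\eta bt}$, we obtain for every admissible $C$
\begin{equation}\label{parts}
\mE\int_{[0,\tau^C]}u(r_t)\md C_t=xu(r)+\mu\,\mE\int_0^{\tau^C}u(r_t)\md t-\mE\int_0^{\tau^C}f(r_t)X^C_t\md t .
\end{equation}
In the deterministic model of \cite{em} there is no ruin, and \eqref{parts} holds with $\tau^C$ replaced by $\infty$. The optimal strategy there pays only when $u(r_t)=e^{-r_t}$, and it holds no capital when $f(r_t)>0$. So the value function of \cite[Theorems 2.1 and 2.5]{em} can be written as
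\[
V_0(r,x)=xu(r)+\mu\,\cP u(r).
\]
The corresponding barrier is $0$ up to $r^*$ and $\infty$ beyond. We write $V_\sigma$ and $\beta_\sigma$ to show the dependence on $\sigma$.

\begin{Thm}\label{thm:small}
In the setting of Theorem \ref{thm:main}, fix $a,b,\delta,\mu$ and let $\sigma\downarrow0$. For fixed $r\ge0$ and $x>0$,
\[
V_\sigma(r,x)=V_0(r,x)-u(r)\,\frac{\sigma^2}\mu\ln\frac1{\sigma^2}+O(\sigma^2).
\]
For fixed $r<r^*$,
\[
\beta_\sigma(r)=\frac{\sigma^2}\mu\ln\frac1{\sigma^2}+O(\sigma^2).
\]
\end{Thm}

\begin{proof}
In this proof, constants do not depend on $\sigma$. Put
\[
\bar x:=\frac{2\ln\lambda}\lambda=\frac{\sigma^2}\mu\ln\frac1{\sigma^2}+O(\sigma^2),
\]
and let $\lambda$ be so large that $0<\bar x<x$.

Consider the strategy $C_t:=\sup_{s\le t}\big((X_s-\bar x)^+\one_{[r_s\le r^*]}\big)$, stopped at ruin. It is right-continuous, as the running maximum of an upper semicontinuous process. Its jumps leave the surplus at $\bar x$, so it is admissible. It pays only when $r_t\le r^*$, and $X_t^C\le\bar x$ at all such times before ruin. Moreover, $\tau^C\ge\bar\tau$, where $\bar\tau$ is the ruin time under the constant barrier $\bar x$. As $\bar\tau$ is independent of $W$, \eqref{parts} gives
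\[
V_0-V_\sigma\le\bar x\,u(r)+\mu\,\mE\int_{\bar\tau}^\infty u(r_t)\md t\le\bar x\,u(r)+A\,\mE[e^{-q\bar\tau}],\qquad q:=\eta b .
\]
The function $F(y):=\theta_qe^{\zeta_q(y-\bar x)}-\zeta_qe^{\theta_q(y-\bar x)}$ solves $\frac{\sigma^2}2F''+\mu F'=qF$ with $F'(\bar x)=0$. Since $\theta_q\to q/\mu$, It\^o's formula yields
\[
\mE[e^{-q\bar\tau}]=\frac{F(\bar x)}{F(0)}\le\frac{\lambda+2\theta_q}{\theta_q}\,e^{-\lambda\bar x}\le\frac A\lambda .
\]
On the other hand, $V_0-V_\sigma=\cP(f\beta_\sigma)+\int_x^\infty(U-u)\md y$ by Lemma \ref{lem:avg}. Hence
\begin{equation}\label{sandwich}
\cP(f\beta_\sigma)(r)\le V_0(r,x)-V_\sigma(r,x)\le\bar x\,u(r)+A/\lambda .
\end{equation}

For any $q>0$ we have $\theta_q\le\vartheta:=q/\mu$. So \eqref{rho} gives
\[
\varrho_q\ge\frac{2\ln\lambda-2\vartheta}{\lambda+2\vartheta}\ge\bar x-\frac{6\vartheta}\lambda .
\]
By Lemma \ref{lem:U}(c), the function $G:=\beta_\sigma-\bar x+6\bar k/(\mu\lambda)$ is therefore non-negative. This is the lower bound for $\beta_\sigma$. Since $\cP f=u$ and $\cP(f\bar k)<\infty$, it also gives $\cP(f\beta_\sigma)\ge\bar xu-A/\lambda$. With \eqref{sandwich}, the expansion of $V_\sigma$ follows.

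It remains to bound $\beta_\sigma(r)$ from above. If $c\le0$, then $\beta_\sigma\le\varrho_b=\bar x+O(1/\lambda)$. If $c>0$, then $G\ge\beta_\sigma(r)-\bar x$ on $(r,r^*)$ by monotonicity. Thus, by \eqref{sandwich},
\[
\big(\beta_\sigma(r)-\bar x\big)\,\cP\big(f\one_{(r,r^*)}\big)(r)\le\cP(fG)(r)\le A/\lambda .
\]
The second factor on the left is positive and does not depend on $\sigma$.
\end{proof}

\subsection{Conclusion}
For a Brownian surplus with positive drift and an independent exponential CIR discounting factor, a barrier strategy is uniquely optimal for all $a,b,\delta>0$. The case $\delta^2=2a$ solved in \cite{em} is the only one with a constant barrier, and it separates two opposite kinds of behaviour.

If $\delta^2<2a$, the reserve kept by the company shrinks as $r_t$ grows, and ruin is certain. If $\delta^2>2a$, the barrier grows with $r_t$. From the level $r^*$ on, no dividend is paid however large the surplus is, and the company may survive forever. The level $r^*$ is the same as for a deterministic income. The parameters $\mu$ and $\sigma$ affect only the barrier below $r^*$, including its explosion rate $1/\kappa$.

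We have not found a closed form for $\beta$ when $\delta^2\neq 2a$, nor for the constant $A_*$. The independence of $W$ and $B$ is used throughout, and the correlated case is not covered.

\section{Appendix}\label{app}

\subsubsection*{Proof of Lemma \ref{lem:bound}}
Let $\Xi$ be the product of the independent variables
\[
\Xi_1:=\sup_{t\ge0}e^{\lambda S_t-\eta bt/2}\qquad\text{and}\qquad\Xi_2:=\sup_{t\ge0}e^{\eta(bt-r_t)}.
\]
The variable $\ln\Xi_1$ is the overall maximum of $-(\lambda\mu+\eta b/2)t-\lambda\sigma B_t$. It is exponentially distributed with parameter $1+\eta b/(2\lambda\mu)>1$, so $\mE[\Xi_1]<\infty$. Since $2\eta\le p$, the maximal inequality for positive supermartingales gives $\mP[\Xi_2>y]\le e^{-2\eta r}/y^2$. Hence $\mE[\Xi_2]\le2e^{-\eta r}$. \qed

\subsubsection*{Proof of Lemma \ref{lem:u}}
Let $c>0$. We have
\[
(\phi+\phi')'(r)=\frac2{\delta^2}\,k(r)\,r^{-\nu-1}e^{-pr}.
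\]
So $\phi+\phi'$ increases strictly on $(0,b/c)$, and then decreases strictly to its limit $0$. In particular it is positive on $[b/c,\infty)$. As $r\downarrow0$ it tends to $-\infty$, because $\phi(r)=o(r^{-\nu})$. Thus it has exactly one zero $r^*$, and $r^*<b/c$. The function $e^r\phi(r)$ increases strictly on $[r^*,\infty)$, which gives $u(r)>e^{-r}$ for $r>r^*$.

For every $c$, the function $u$ is $\mathcal C^1$ and piecewise $\mathcal C^2$, with $\cG u=-f$ for $r\ne r^*$. The bounds on $u$ and $f$ follow from the definitions and from $\phi(r)\le r^{-\nu}e^{-pr}/p$. Since $\sqrt r\,u'(r)$ is bounded, It\^o's formula gives the martingale property. Finally, $\mE[u(r_t)]\le Ae^{-\eta bt}\to0$, so $u=\cP f$. \qed

\subsubsection*{Proof of Lemma \ref{lem:const}}
(a) We use the derivative of the classical value function \cite{slg,at}. The positive convex function $F(x):=\theta_qe^{\theta_qx}-\zeta_qe^{\zeta_qx}$ has its strict minimum at $\varrho_q$. Put $U_q(x):=F(x\wedge\varrho_q)/F(\varrho_q)$. This function is $\mathcal C^1$, and
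\[
\frac{\sigma^2}2U_q''+\mu U_q'-qU_q=-q\one_{[x>\varrho_q]}\quad(x\neq\varrho_q),\qquad U_q'(0)+\lambda U_q(0)=0 .
\]
By It\^o's formula, $e^{\lambda\ell_t-qt}U_q(K_t)$ is a local supermartingale, and a local martingale up to the a.s.\ finite time $\tau$. It is dominated by $A\sup_te^{\lambda S_t-qt}$, which is integrable as in the proof of Lemma \ref{lem:bound}. Both claims follow.

(b) The Laplace transform of the CIR process, see \cite[formula (3)]{em}, can be written as
\[
\mE_r[e^{-r_t}]=\exp\Big(-r\alpha(t)-b\int_0^t\alpha(s)\md s\Big),\qquad\alpha'=\alpha\Big(a-\frac{\delta^2}2\alpha\Big),\quad\alpha(0)=1 .
\]
The function $\alpha$ moves monotonically from $1$ to $p$. If $c\ge0$, then $\alpha\le1$. If $c<0$, then $\alpha\le p$ and $\alpha'\le p|c|$, so that $\alpha(t)\le1+p|c|t$. In both cases the claim follows. \qed

\subsubsection*{Proof of Lemma \ref{lem:link}}
Both sides vanish if $y=\infty$ or $x=0$. Let $y<\infty$ and put $D_t:=S_t+\mu t+\sigma B_t$. Then
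\[
X_t=x-S_t+D_t,\qquad K_t=(x-S_t)^++D_t,\qquad\{t<H\}=\{S_t<x\}.
\]
By the reflection principle and Girsanov's theorem, $(S_t,D_t)$ has the density $e^{-\lambda s}j(s+z)$ on $(0,\infty)^2$, where $j(\xi)$ is a constant multiple of $\xi\, e^{\lambda\xi/2-\xi^2/(2\sigma^2t)}$. Hence
\begin{align*}
\frac{\partial}{\partial x}\mE_x\big[(X_t-y)^+\one_{[t<H]}\big]&=\mP_x[S_t<x,\ X_t\ge y]+e^{-\lambda x}\int_y^\infty(z-y)j(x+z)\md z,\\
\mE_x\big[e^{\lambda\ell_t}\one_{[K_t\ge y]}\big]&=\mP_x[S_t<x,\ X_t\ge y]+e^{-\lambda x}\int_x^\infty\!\!\int_y^\infty j(s+z)\md z\md s .
\end{align*}
Both integrals equal $\int_{x+y}^\infty(\xi-x-y)j(\xi)\md\xi$. \qed

\subsubsection*{Proof of Lemma \ref{lem:psi}}
We use the following facts from \cite[Chapter 13]{nist}. For $z>0$, the function $\Psi(\alpha)=\Psi(\alpha,\nu,z)$ is entire in $\alpha$ and real for real $\alpha$. It is a non-trivial solution of $z\Psi_{zz}+(\nu-z)\Psi_z=\alpha\Psi$, and $\Psi(0)=1$. Moreover,
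\begin{align}
\Psi(\alpha)&=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-zt}t^{\alpha-1}(1+t)^{\nu-\alpha-1}\md t\qquad(\re\alpha>0),\label{int}\\
\Psi(\alpha-1)&=(z+2\alpha-\nu)\Psi(\alpha)-\alpha(\alpha-\nu+1)\Psi(\alpha+1),\label{rec}
\end{align}
where $\Gamma(\cdot)$ is the Gamma function. In the variable $z=pr$ we have $\cG=a\big(z\partial_z^2+(\nu+z)\partial_z\big)$, and $\cG\psi_q=-q\psi_q$ follows by substitution. Positivity for $q\le a\nu$ follows from \eqref{int} and $\Psi(0)=1$. The polynomial bounds hold for $\re\alpha>0$ by \eqref{int}, and they extend to all $\alpha$ by \eqref{rec}.

Now let $c>0$. For $z=pr^*$ and large negative $\alpha$, both coefficients on the right of \eqref{rec} are negative. So $\Psi(\alpha-1)$, $\Psi(\alpha)$ and $\Psi(\alpha+1)$ cannot all be positive. Hence $\Lambda$ has a real zero. As $\Lambda>0$ on $(-\infty,a\nu]$, there is a smallest real zero $\gamma>a\nu$.

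With $m(r)=r^{\nu-1}e^{pr}$, integration by parts gives for $q,\tilde q\in\mathbb C$
\[
(q-\tilde q)\int_{r^*}^\infty\psi_q\psi_{\tilde q}\,m\md r=\frac{\delta^2}2r^*m(r^*)\Big(\psi_q'(r^*)\Lambda(\tilde q)-\Lambda(q)\psi_{\tilde q}'(r^*)\Big).
\]
There is no term at infinity, by the bounds just proved. If $\Lambda(q)=0$, we take $\tilde q=\bar q$ and see that $q$ is real. If $\tilde q$ is a real zero, we divide by $q-\tilde q$ and let $q\to\tilde q$. This gives
\[
0<\int_{r^*}^\infty\psi_{\tilde q}^2\,m\md r=-\frac{\delta^2}2r^*m(r^*)\,\Lambda'(\tilde q)\,\psi_{\tilde q}'(r^*),
\]
so the zero is simple. \qed

\end{document}
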